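# A converse to the sufficiency of the maximum principle for state constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the control systems for which the normal maximum principle is sufficient for every convex terminal cost and every convex state constraint. The dynamics are Lipschitz in the state and measurable in time, and the velocity sets need not be convex. The criterion is concavity of the maximized Hamiltonian $H(t,\cdot,p)$ on the hyperplanes orthogonal to $p$, which is weaker than Arrow's condition. When it fails, there is a nonoptimal extremal along which $H$ is differentiable in the state, so refining the subdifferential cannot restore sufficiency. The criterion is also equivalent to the absence of nonglobal local minima in the relaxed problems. We find all its solutions on $\mathbb R^n$, and all its solutions on any convex open set when the velocity sets have dimension at most $n-2$. If running costs are admitted, the only systems on $\mathbb R^n$ that remain are those whose relaxation is linear.

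## I. INTRODUCTION

The maximum principle of Pontryagin and his collaborators [1] is a necessary condition, but much of its use rests on the cases in which it is also sufficient. Mangasarian [2] proved sufficiency when the unmaximized Hamiltonian is concave in state and control. Arrow [3] observed that concavity of the maximized Hamiltonian in the state is enough. State constraints are treated in [4], and nonsmooth convex problems in [5].

For Lipschitz data, sufficiency depends on the form of the adjoint inclusion. Clarke's principle [6], which uses the subdifferential in the state alone, can hold at nonoptimal processes of linear convex problems. De Pinho and Vinter [7] removed this defect by taking the subdifferential jointly in state and control. Their inclusion was extended to state constraints in [8] and combined with the Weierstrass condition in [9]. Biswas and de Pinho [10] obtained both extensions together, and their principle is sufficient in normal form for linear convex problems. Artstein [11] gave another refinement, based on feedbacks.

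These results raise a converse question. For which systems can a maximum principle, with any refinement of its adjoint inclusion, be sufficient whatever the convex costs and state constraints may be?

We answer this question here. For terminal costs the exact condition is a restricted form of Arrow's (Theorem 3.1). On the whole space it singles out the systems $\dot x=A(t)x+v-wx$ with controls $(v,w)\in\mathbb R^n\times\mathbb R$. For underactuated systems it forces a convex system in homogeneous coordinates, even locally (Theorem 3.3). An example shows that in general it can hold without such a representation. With running costs, the linear convex class of [10] is the largest possible, up to relaxation (Theorem 3.4 and Corollary 3.5).

The earlier converses known to us use invexity [12]. They concern one problem at a time and are expressed through pairs of admissible processes, so they give no pointwise condition on the dynamics. Preservation of convexity has been characterized for flows of differential equations [13] and for parabolic equations [14]. The restriction to orthogonal directions has an analogue in the Ma–Trudinger–Wang condition of optimal transport, whose necessity was proved by Loeper [15]. We borrow measures on trajectories from Ambrosio [16] and homogenization from Charnes and Cooper [17].

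## II. PRELIMINARIES

### A. Notation

Throughout, $n\ge2$. The segment joining $x$ and $y$ is $[x,y]$, and "null" refers to Lebesgue measure. For $W\subset\mathbb R\times\mathbb R^n$ we put $W(t)=\{x:(t,x)\in W\}$. The symbols $\partial^C$ and $N^C$ denote Clarke's subdifferential and normal cone, and $\partial$ and $N$ those of convex analysis.

### B. The Problem

Problem $(P)$ is to minimize
$$l(x(a),x(b))+\int_a^bL(t,x(t),u(t))\,dt$$
subject to
$$\dot x=f(t,x,u),\quad u\in U(t)\ \text{ a.e.},\qquad h(t,x(t))\le0\ \text{ for all }t,\qquad (x(a),x(b))\in C.$$
We always assume that $l$ is finite and convex, that $C$ is closed and convex, and that $h$ is continuous and convex in $x$. A *minimum* is a global one. A *strong local minimum* is local for the uniform distance between states. Put
$$F(t,x)=\operatorname{co}f(t,x,U(t)),\qquad H(t,x,p)=\max_{u\in U(t)}\big(\langle p,f(t,x,u)\rangle-L(t,x,u)\big).$$
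A *trajectory* solves the differential equation for some measurable control. A *relaxed trajectory* solves $\dot x\in F(t,x)$.

### C. Assumptions

- **B1** $U$ is measurable, with nonempty compact values in $\mathbb R^k$.
- **B2** $f$ and $L$ are measurable in $t$ and continuous in $(x,u)$.
- **A1** For each $R$ there is $k_R>0$ such that, for all $t$ and $u\in U(t)$, the functions $f(t,\cdot,u)$ and $L(t,\cdot,u)$ are $k_R$-Lipschitz and bounded by $k_R$ on $\{|x|\le R\}$.
- **A2** There is $c$ such that $|f(t,x,u)|\le c(1+|x|)$ for all $t$, $x$ and $u\in U(t)$.

Thus $H$ is locally Lipschitz in $(x,p)$, uniformly in $t$. We write
$$\tilde\partial_xH(t,x,p)=\{\xi:(\xi,v)\in\partial^C_{x,p}H(t,x,p)\text{ for some }v\}.$$

### D. Auxiliary Results

All extremals below are normal. Their multipliers are an absolutely continuous $p$, a finite measure $\mu\ge0$ and a $\mu$-integrable $\gamma$. Set $q(t)=p(t)+\int_{[a,t)}\gamma\,d\mu$, with the integral taken over $[a,b]$ when $t=b$. We require of an admissible process $(x^*,u^*)$ that

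1. $u^*(t)$ attains the maximum defining $H(t,x^*(t),q(t))$ a.e.;
2. $(p(a),-q(b))\in\partial l(x^*(a),x^*(b))+N_C(x^*(a),x^*(b))$;
3. $h(t,x^*(t))=0$ and $\gamma(t)\in\partial_xh(t,x^*(t))$ $\mu$-a.e.

The process is a [J]-, [H]- or [D]-*extremal* if, in addition, the corresponding condition holds a.e.:

- **[J]** $(-\dot p,0)\in\partial^C_{x,u}(\langle q,f\rangle-L)(t,x^*,u^*)-\{0\}\times N^C_{U(t)}(u^*)$;
- **[H]** $-\dot p\in\tilde\partial_xH(t,x^*,q)$;
- **[D]** $H(t,\cdot,q)$ is differentiable at $x^*$, with gradient $-\dot p$.

Condition [J], for data locally Lipschitz in $(x,u)$, is that of [10]. Condition [H] follows from Clarke's Hamiltonian inclusion.

Condition [D] implies [H] by [6, Props. 2.2.2 and 2.3.16]. It also implies [J]. Indeed, for each $\varepsilon>0$ the function $\langle q,f\rangle-L+\langle\dot p,x\rangle-\varepsilon|x-x^*|$ has a local maximum on $\mathbb R^n\times U(t)$ at $(x^*,u^*)$. Apply the multiplier rule and let $\varepsilon\to0$. Freezing the control, or substituting a Lipschitz feedback, gives the partial and feedback inclusions in the same way.

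We use measurable selections and the following standard facts.

- **F1** The Clarke subdifferential of a locally Lipschitz function is the convex hull of the limits of its gradients at nearby points. Any null set of points may be ignored [6, Thm. 2.5.1].
- **F2** The relaxed trajectories issuing from a compact set form a compact set in the uniform norm. Each relaxed trajectory is a uniform limit of trajectories with the same initial value, or with the same final value [18, Ch. 2].
- **F3** Suppose that the right side of a differential inclusion is measurable in time, upper semicontinuous in the state and of linear growth, with nonempty compact convex values. Then through each point there is a solution on the whole time interval [19, §5].

A *characteristic* is a Lipschitz arc $z=(x,p)$ such that, for a.e. $t$, the function $H(t,\cdot,\cdot)$ is differentiable at $z(t)$ and
$$\dot x=\nabla_pH,\qquad\dot p=-\nabla_xH .$$
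At a point of differentiability every maximizing $u$ satisfies $f(t,x,u)=\nabla_pH$. Hence $x$ is a trajectory of the *unrelaxed* system, for a control $u^*$ attaining the maximum in $H$.

The next lemma is a case of the construction of generalized flows in [16]. The one after it is a variant of the classical description of projective vector fields. Both are proved in Section IV.

**Lemma 2.1.** *Let $[s,t]\subset[a,b]$ and let $Q\subset\mathbb R^{2n}$ be a ball. There is a finite Borel measure $\eta$ on $C([s,t];\mathbb R^{2n})$, concentrated on characteristics, whose image under $z\mapsto z(\tau)$ is at most Lebesgue measure for every $\tau$, and is Lebesgue measure on $Q$ for $\tau=s$.*

*Consequently, given a null set $Z\subset\mathbb R^n$, almost every point of $\mathbb R^{2n}$ is the initial value of a characteristic on $[s,t]$ with $x(t)\notin Z$.*

**Lemma 2.2.** *Let $2\le d\le n$, and let $y'$ denote the first $d$ coordinates of $y\in\mathbb R^n$. Let $g$ be a locally integrable map from an open ball of $\mathbb R^n$, or from $\mathbb R^n$, to $\mathbb R^d$. Suppose that $\langle p,\partial_e^2g\rangle=0$ in distributions whenever $p\in\mathbb R^d$, $e\in\mathbb R^n$ and $\langle p,e'\rangle=0$. Then*
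$$g(y)=g_0+Gy-\langle\alpha,y\rangle y'\quad\text{a.e.}$$
*for a matrix $G$ and vectors $g_0$, $\alpha$.*

## III. MAIN RESULTS

Until Subsection D we take $L\equiv0$, so that $H(t,x,\cdot)$ is the support function of $F(t,x)$.

### A. The Criterion for Terminal Costs

Fix a nonempty open convex set $\Omega_a$ of permitted initial states. Let $\Omega(t)$ be the set reached from it at time $t$. If $\Omega_a=\mathbb R^n$, then $\Omega(t)=\mathbb R^n$.

A *terminal problem* is an instance of $(P)$ with $l=l(x(b))$, $C=C_a\times C_b$ and $C_a\subset\Omega_a$. A *test problem* has the form
$$\text{minimize }\langle\zeta,x(b)\rangle\quad\text{subject to the dynamics},\quad\langle D(t),x(t)\rangle\le d(t),\quad x(a)\in C_a .$$
Here $C_a$ is a segment or a point, $D$ and $d$ are continuous, and $D$ never vanishes. We also require that some admissible trajectory satisfy the state constraint strictly at all times. For these constraints, the subdifferentials of $h$ used in [10] reduce to $\{D(t)\}$ at active times.

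Let $F$ be a multifunction on an open convex set $O$, with nonempty compact convex values and support function $H(x,p)$. We call $F$ *tangentially concave* if, for every $p$ and $\sigma$,
$$H(\cdot,p)\ \text{ is concave on }\ \{x\in O:\langle p,x\rangle=\sigma\}.$$

**Theorem 3.1.** *The following are equivalent.*

*(a) Every [D]-extremal of every test problem with $C_a\subset\Omega_a$ is a minimum.*

*(b) Every [H]-extremal of every terminal problem is a minimum.*

*(c) In every terminal problem posed over relaxed trajectories, each strong local minimum is a minimum.*

*(d) For all $s\le t$, the set reached at time $t$ by relaxed trajectories from any convex subset of $\Omega(s)$ is convex.*

*(e) Each $\Omega(t)$ is convex, and $F(t,\cdot)$ is tangentially concave on $\Omega(t)$ for a.e. $t$.*

*They hold whenever, for a.e. $t$, $F(t,\cdot)$ is tangentially concave on some open convex set containing $\Omega(t)$. If $f$ is differentiable in $x$, they are also equivalent to (b) with [H] replaced by Pontryagin's equation $-\dot p=f_x^{\top}q$.*

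In particular, when $f$ is $C^1$ in $(x,u)$, the principle of [10] is sufficient for all terminal problems exactly when (e) holds.

The horizon is fixed, and the state constraint in (a) cannot be omitted. A smooth time dependent change of coordinates which is the identity at $a$ and $b$ preserves extremals and minima of problems without state constraints. In general it destroys (e).

### B. Fixed Initial State

The necessity part of Theorem 3.1 comes from a statement which also covers a single initial state. For $O\subset\mathbb R^n$ open and $t$ fixed, consider the inequality
$$H(t,y,p)\le H(t,x,p)+\langle\xi,y-x\rangle\quad\text{for all }x,y\in O,\ \ p\perp y-x,\ \ \xi\in\tilde\partial_xH(t,x,p).\tag{T}$$
For convex $O$ it is equivalent to tangential concavity (Lemma 4.1).

**Proposition 3.2.** *Let $E\subset\mathbb R^n$ be convex, possibly a point. Let $W\subset(a,b)\times\mathbb R^n$ be an open set covered by graphs of trajectories with $x(a)\in E$. If every [D]-extremal of every test problem with $C_a\subset E$ is a minimum, then (T) holds on $W(t)$ for a.e. $t$.*

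### C. The Systems That Satisfy the Criterion

Put $\hat x=(x,1)$, and put $\Pi_x(v,w)=v-wx$ for $(v,w)\in\mathbb R^n\times\mathbb R$. We call $F$ *projectively convex* if $F(x)=\Pi_xK(x)$ for a multifunction $K$ with convex graph.

Such a system is the projection of the inclusion $\dot z\in\rho K(x)$ for $z=\rho\hat x$, $\rho>0$. This inclusion has a convex graph, and convex constraints on $x$ become convex constraints on $z$.

**Theorem 3.3.** *Let $F$ be a continuous multifunction on a nonempty open convex set $O\subset\mathbb R^n$, with nonempty compact convex values.*

*(i) If $F$ is projectively convex, it is tangentially concave.*

*(ii) Let $O=\mathbb R^n$ and let $F$ have linear growth. Then $F$ is tangentially concave if and only if*
$$F(x)=\{Ax+v-wx:(v,w)\in K_0\}$$
*for a matrix $A$ and a compact convex set $K_0\subset\mathbb R^{n+1}$.*

*(iii) Let $\dim F(x)\le n-2$ for all $x$. Then $F$ is tangentially concave if and only if*
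$$F(x)=\Pi_x\big(\mathbf A\hat x+K_0(x)\big),$$
*where $\mathbf A$ is a square matrix of order $n+1$, and $K_0$ has a convex graph and compact values in a fixed subspace of dimension at most $n-2$.*

Part (iii) applies to every control affine system with at most $n-2$ inputs. By Proposition 3.2, sufficiency for one initial state and one horizon already forces this form, for a.e. $t$, on every convex open subset of $W(t)$.

**Example 1.** Consider $\dot x=Ax+v-wx$, with $v$ in a compact set $V$ and $0\le w\le1$. It describes a linear network with controlled dilution, or a structured population under nonselective harvesting. The Hamiltonian contains the term $\max\{0,-\langle p,x\rangle\}$, so Arrow's condition fails for every $p\ne0$. Yet by Theorem 3.1 every normal Pontryagin extremal of every terminal problem is a minimum. ∎

**Example 2.** Tangential concavity does not always imply projective convexity. Let $n=2$, $|x|<1$, $p=(\cos\theta,\sin\theta)$ with $|\theta|\le\pi$, and $p^\perp=(-\sin\theta,\cos\theta)$. Put
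$$\sigma=\langle p,x\rangle,\qquad\rho=\langle p^\perp,x\rangle,\qquad \nu=\theta^4+\rho^4+\sigma^2 .$$
Take a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Let $\chi=\psi(\varepsilon\log\nu)$, with $\chi=1$ where $\nu=0$, and define
$$H(x,p)=2-|x|^2+100\,\sigma\chi .$$
Let $X=\partial_\theta$ at fixed $x$, and $Y=\langle p^\perp,\nabla_x\rangle$. Then $X\sigma=\rho$, $X\rho=-\sigma$, $Y\sigma=0$ and $Y\rho=1$. Where $\nu\le1$, we have $X\nu,Y\nu=O(\nu^{3/4})$ and $X^2\nu,Y^2\nu=O(\nu^{1/2})$. Hence $X\chi=O(\varepsilon\nu^{-1/4})$ and $X^2\chi,Y^2\chi=O(\varepsilon\nu^{-1/2})$, so
$$(1+X^2)(\sigma\chi)=2\rho X\chi+\sigma X^2\chi=O(\varepsilon),\qquad Y^2(\sigma\chi)=O(\varepsilon).$$
For small $\varepsilon$ we obtain $0<H\le3$, $H+X^2H>0$ and $Y^2H<0$. So $H$, extended homogeneously in $p$, is the smooth support function of a tangentially concave $F$.

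Suppose that $F(x)=\Pi_xK(x)$ on $[0,x_1]$, where $x_1=-e_1/2$ and $K$ has a convex graph. Choose $V_0\in K(0)$ with $\langle e_1,\Pi_0V_0\rangle=2$, and any $V_1\in K(x_1)$. The polynomial
$$\phi(\lambda)=\big\langle e_1,\Pi_{\lambda x_1}\big((1-\lambda)V_0+\lambda V_1\big)\big\rangle$$
has degree at most two and is bounded by $3$ on $[0,1]$. Thus $|\phi'(0)|=|4\phi(\frac12)-3\phi(0)-\phi(1)|\le24$. But $\phi(0)=2$ and $\phi(\lambda)\le H(\lambda x_1,e_1)\le2-50\lambda$ for small $\lambda>0$, a contradiction.

To obtain a control system, take $f(x,u)=\nabla_pH(x,u)$ with $|u|=1$, cut off outside $\{|x|\le0.9\}$. With $\Omega_a=\{|x|<0.6\}$ and $b-a=0.1$, all statements of Theorem 3.1 hold. Each $\Omega(t)$ contains $[0,x_1]$, because $0\in F(x)$. ∎

### D. Linear Convex Problems

We now allow a running cost and general convex $l$ and $C$, with no restriction on initial states.

**Theorem 3.4.** *For given $f$, $L$ and $U$, the following are equivalent.*

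*(a) On every subinterval of $[a,b]$, for every linear $l$ and with no state or endpoint constraints, every [D]-extremal is a minimum.*

*(b) On every subinterval, for all $l$, $C$ and $h$ as in $(P)$, every [H]-extremal is a minimum.*

*(c) For a.e. $t$, the function $H(t,\cdot,p)$ is concave for all $p$.*

*(d) The relaxed problem is linear convex. That is, for a.e. $t$ there are a matrix $A(t)$, a compact convex set $V(t)$ and a convex function $\Lambda_t$ on $\mathbb R^n\times V(t)$ such that, for all $x$,*
$$\operatorname{co}\{(f(t,x,u),L(t,x,u)+r):u\in U(t),\,r\ge0\}=\{(A(t)x+v,\ell):v\in V(t),\,\ell\ge\Lambda_t(x,v)\}.$$

The implication from (c) to (b) is Arrow's theorem in nonsmooth form. The new part is the necessity of (c) and (d). For the dynamics alone, a single horizon is enough.

**Corollary 3.5.** *Consider on $[a,b]$ the costs $\int_a^b\langle\zeta(t),x(t)\rangle dt$, with $\zeta$ bounded and measurable, and no state or endpoint constraints. Every [D]-extremal of every such problem is a minimum if and only if $F(t,x)=A(t)x+V(t)$ for a.e. $t$ and all $x$.*

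## IV. PROOFS OF THE MAIN RESULTS

### A. Proofs of Lemmas 2.1 and 2.2

*Lemma 2.1.* By the theorems of Rademacher and Fubini, $H(t,\cdot,\cdot)$ is differentiable at $z$ for all $(t,z)$ outside a Borel null set $\mathcal N$. We may suppose that $X=(\nabla_pH,-\nabla_xH)$, set equal to zero on $\mathcal N$, is Borel. We have $|\nabla_pH|\le c(1+|x|)$, and $|\nabla_xH|\le k_R(1+|p|)$ for $|x|<R$.

Mollification in $z$ gives divergence free fields $X_j\to X$ in $L^1_{\rm loc}$. Their flows preserve volume. By the bounds above, their integral curves issuing from $Q$ are uniformly Lipschitz and stay in one compact set $Q'$.

Let $\eta_j$ be the image of Lebesgue measure on $Q$ under the map sending a point to its integral curve. A subsequence converges weakly to a measure $\eta$, which inherits the stated marginals. For a continuous field $Y$ and $\tau\in[s,t]$,
$$\int\Big|z(\tau)-z(s)-\int_s^\tau Y(r,z(r))\,dr\Big|\,d\eta_j\le\|X_j-Y\|_{L^1([s,t]\times Q')}.$$
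Pass to the limit and use the marginal bound once more. The same integral, with $X$ in place of $Y$ and $\eta$ in place of $\eta_j$, is then at most $2\|X-Y\|_{L^1}$. As $Y$ is arbitrary, it vanishes.

So $\eta$-almost every curve solves $\dot z=X(t,z)$. By the marginal bound, almost every curve also spends zero time in $\mathcal N$ and has $x(t)\notin Z$. Such curves contain a $\sigma$-compact set of full $\eta$-measure, whose initial values have full measure in $Q$. ∎

*Lemma 2.2.* The hypothesis gives $e_j\,\partial_e^2g_i=e_i\,\partial_e^2g_j$ for $i,j\le d$, where $e_i$ are the coordinates of $e$. These are polynomial identities in $e$. Hence $\partial_e^2g=-2\langle\alpha,e\rangle e'$ for a vector $\alpha$ of distributions. Polarizing and computing $\partial_v\partial_e^2g$ in two ways, we find
$$2\langle\partial_v\alpha,e\rangle e'=\langle\partial_e\alpha,v\rangle e'+\langle\partial_e\alpha,e\rangle v'.$$
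If $e'$ and $v'$ are independent, then $2\langle\partial_v\alpha,e\rangle=\langle\partial_e\alpha,v\rangle$. Exchanging $e$ and $v$ shows that both sides vanish. Such pairs are dense, so $\alpha$ is constant. Then $g+\langle\alpha,y\rangle y'$ has zero second derivatives. ∎

### B. Proof of Proposition 3.2

**Lemma 4.1.** *Let $L\equiv0$ and fix $t$. Suppose that for almost every $(x,p)\in O\times\mathbb R^n$ the inequality in (T) holds with $\xi=\nabla_xH$, for all $y\in O$ with $p\perp y-x$. Then (T) holds. If $O$ is convex, (T) is equivalent to tangential concavity.*

*Proof.* By F1 we have $|\xi|\le k_R|p|$ for $|x|<R$, which settles the case $p=0$. Let $p\ne0$, and let $(x_i,p_i)\to(x,p)$ through points where the inequality holds. The projections of $y$ onto the hyperplanes $\{\langle p_i,\cdot-x_i\rangle=0\}$ tend to $y$, so they eventually lie in $O$. The inequality therefore passes to limits of gradients and to their convex hull. Now apply F1.

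For convex $O$, (T) provides a supergradient at every point of each hyperplane section, which gives concavity. Conversely, concavity gives the inequality at points of differentiability. ∎

In the next lemma $L$ need not vanish. Let $(x,p)$ be a characteristic starting at time $s$, with control $u^*$. Let $y$ be a trajectory with control $u$, and put
$$g(t)=\langle p(t),y(t)-x(t)\rangle-\int_s^t\big(L(\tau,y,u)-L(\tau,x,u^*)\big)d\tau .\tag{1}$$
Then $\dot g=G_u(t,x,p,y)$ a.e., where
$$G_u(t,x,p,y)=\langle p,f(t,y,u(t))\rangle-L(t,y,u(t))-H(t,x,p)-\langle\nabla_xH(t,x,p),y-x\rangle .$$
For an open ball $B\subset\mathbb R^n$, let $2B$ be the concentric ball of twice the radius.

**Lemma 4.2.** *Let $\mathcal A\subset(a,b)\times\mathbb R^{2n}$ be a measurable set of points of differentiability, with density point $(s,z_0)$. Suppose that $G_u(t,z,y)\ge\varepsilon>0$ for $(t,z)\in\mathcal A$ and $y\in2B$. Then for all small $r>0$ and every null set $Z$ there is a characteristic $z=(x,p)$ on $[s,s+r]$ such that $|z(s)-z_0|\le r$, $x(s+r)\notin Z$, and*
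$$g(s+r)-g(s)\ge\varepsilon r/2$$
*for every trajectory $y$ of the control $u$ with $y(s)\in B$.*

*Proof.* Take $\eta$ from Lemma 2.1, with $Q$ the ball of radius $r$ about $z_0$. Its curves stay within a distance $O(r)$ of $z_0$. The marginal bound and the density property give
$$\int\operatorname{meas}\{t:(t,z(t))\notin\mathcal A\}\,d\eta=o(r^{2n+1}).$$
The mass of $\eta$ is a constant times $r^{2n}$. So a set of curves of positive measure spends only time $o(r)$ outside $\mathcal A$. Choose one with $x(s+r)\notin Z$. For small $r$, every $y$ in question stays in $2B$, and $G_u$ is bounded along these arcs independently of $r$. Hence $g(s+r)-g(s)\ge\varepsilon r-o(r)$. ∎

Fix controls $u_j$ whose values are dense in $U(t)$ for every $t$. Suppose that at a point of differentiability
$$H(t,y,p)>H(t,x,p)+\langle\nabla_xH(t,x,p),y-x\rangle .\tag{2}$$
By continuity there are an index $j$, a rational $\varepsilon>0$ and an arbitrarily small rational ball $B\ni y$ such that
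$$G_{u_j}(t,x,p,\cdot)\ge\varepsilon\quad\text{on }2B.\tag{3}$$

Now assume that the conclusion of Proposition 3.2 fails. We construct a test problem with a nonoptimal [D]-extremal. A competitor first overtakes a characteristic on a short interval. Jumps of the costate then preserve its lead until time $b$.

*Step 1: localization.* By Lemma 4.1 and Fubini's theorem, there is a non-null set of points $(t,x,p)$, with $x\in W(t)$, at which (2) holds for some $y\in W(t)$ with $p\perp y-x$. For each triple $(j,\varepsilon,B)$, consider the measurable set defined by (3) and the open conditions
$$x\in W(t),\qquad\overline B\subset W(t),\qquad p\ne0,\qquad\{y:\langle p,y-x\rangle=0\}\cap B\ne\emptyset .\tag{4}$$
These countably many sets cover the non-null set. One of them, $\mathcal A$, therefore has a density point $(s,z_0)\in\mathcal A$.

By A2, the trajectories which at time $s$ lie in $B$, or within distance $1$ of the state component of $z_0$, stay in one open ball. Let $k$ be a Lipschitz constant of $f$ on it.

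*Step 2: overtaking.* Take $r$ small, and choose a partition
$$t_0=s<t_1=s+r<t_2<\dots<t_m=b$$
with steps shorter than $\pi/(8k)$. Put $Z_m=\emptyset$. By Lemma 2.1 and Fubini's theorem there are null sets $Z_{m-1},\dots,Z_1$ with the following property. If $x\notin Z_i$, then for almost every $p$ some characteristic on $[t_i,t_{i+1}]$ starts at $(x,p)$ and ends with its state outside $Z_{i+1}$.

Lemma 4.2, with $Z=Z_1$, gives a characteristic $(x^*,q)$ on $[t_0,t_1]$. For small $r$ its initial value still satisfies (4). We can therefore choose $y(s)\in B$ with $-\varepsilon r/2<g(s)<0$, and let $y$ follow the control $u_j$. With $\delta=y-x^*$ and $g=\langle q,\delta\rangle$, we have
$$g(t_0+)<0<g(t_1-).$$
Both $x^*(s)$ and $y(s)$ belong to $W(s)$. Extend the two trajectories back to initial states in $E$, and put $q=0$ before $s$.

*Step 3: keeping the lead.* Suppose that the construction has reached $t_i$, where $1\le i<m$, with $x^*(t_i)\notin Z_i$ and $g(t_i-)>0$. Consider the nonzero vectors $p$ which make an angle less than $\pi/4$ with $\delta(t_i)$ and satisfy $\langle p,\delta(t_i)\rangle<g(t_i-)$. They form a nonempty open set. So we can choose $q(t_i+)$ among them and continue $(x^*,q)$ as a characteristic with $x^*(t_{i+1})\notin Z_{i+1}$.

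On this interval let $y$ use the same control as $x^*$. Then $|\dot\delta|\le k|\delta|$ and $|\dot q|\le k|q|$. Neither vector vanishes, and each direction turns at speed at most $k$. Their angle stays below $\pi/2$, so $g(t_{i+1}-)>0$.

By induction we reach $b$. Taking $q$ left continuous, we have $g(b)>0$. The jumps $\gamma_i=q(t_i+)-q(t_i-)$ satisfy
$$\langle\gamma_i,\delta(t_i)\rangle\le-\kappa\qquad(0\le i<m)$$
for some $\kappa>0$.

*Step 4: the test problem.* Since $n\ge2$, there is a continuous nonvanishing $D$ with $D(t_i)=\gamma_i$ for $i<m$. Set
$$d(t)=\max\{\langle D(t),x^*(t)\rangle,\ \langle D(t),y(t)\rangle+\kappa\},\qquad\zeta=-q(b),\qquad C_a=[x^*(a),y(a)].$$
Both trajectories are admissible. The constraint is strict along $y$, and it is active along $x^*$ at $t_0,\dots,t_{m-1}$.

Let $\mu$ have a unit mass at each of these times, and let $\gamma=D$. Then $p(t)=q(t)-\int_{[a,t)}\gamma\,d\mu$ is absolutely continuous and $p(a)=0$. Conditions 1–3 and [D] hold; before $s$ this is because $H(t,\cdot,0)\equiv0$. However, $\langle\zeta,y(b)-x^*(b)\rangle=-g(b)<0$, so the extremal is not a minimum. ∎

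This extremal also satisfies the full Hamiltonian inclusion $(-\dot p,\dot x^*)\in\partial^C_{x,p}H$. Indeed, it consists of characteristics after $s$, and $\partial^C_{x,p}H(t,x,0)=\{0\}\times F(t,x)$.

### C. Proof of Theorem 3.1

The flow of each control is a homeomorphism. Hence the tube $\{(t,x):x\in\Omega(t)\}$ is relatively open in $[a,b]\times\mathbb R^n$. By F2, applied with the final value fixed, relaxed trajectories issuing from $\Omega_a$ stay in this tube.

Let $(*)$ be the statement that (T) holds on $\Omega(t)$ for a.e. $t$. Proposition 3.2 gives (a) $\Rightarrow(*)$, and (b) $\Rightarrow$ (a) because [D] implies [H]. By Lemma 4.1, $(*)$ follows from (e), and also from tangential concavity on larger open convex sets. It remains to prove
$$(*)\Rightarrow\text{(b)},\qquad(*)\Rightarrow\text{(c)}\Rightarrow\text{(d)}\Rightarrow\text{(e)}.$$

*An estimate off the hyperplane.* Assume $(*)$. Let $y$ be a relaxed trajectory from $\Omega_a$, and let $R\ge\|y\|_\infty$. We claim that there is $M$ such that
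$$H(t,y(t),p)-H(t,x,p)-\langle\xi,y(t)-x\rangle\le M|\langle p,y(t)-x\rangle|\tag{5}$$
for a.e. $t$, all $x\in\Omega(t)$ with $|x|\le R$, all $p$ and all $\xi\in\tilde\partial_xH(t,x,p)$.

Choose $\rho\in(0,1)$ such that $\Omega(t)$ contains the ball of radius $\rho$ about $y(t)$ for every $t$. Put $k=k_{R+1}$, so that $|\xi|\le k|p|$. We may suppose $p\ne0$. As a function of $y(t)$, the left side of (5) is $2k|p|$-Lipschitz on the ball of radius $R+1$.

If $|\langle p,y(t)-x\rangle|<\rho|p|$, project $y(t)$ onto the hyperplane through $x$ orthogonal to $p$. The projection lies in $\Omega(t)$, and (T) gives (5) with constant $2k$. Otherwise the left side is at most $4kR|p|$, and (5) holds with constant $4kR/\rho$.

*$(*)\Rightarrow$ (b).* Let $x^*$ be an [H]-extremal and let $y$ be admissible. Put $\delta=y-x^*$ and $g=\langle q,\delta\rangle$. Condition 3 gives $\langle\gamma,\delta\rangle\le0$ $\mu$-a.e. Condition 1 and (5), with $\xi=-\dot p$, give
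$$\langle\dot p,\delta\rangle+\langle q,\dot\delta\rangle\le M|g|\quad\text{a.e.}$$
Integration by parts yields
$$g(t)-g(s)\le M\int_s^t|g|\,d\tau\qquad(s\le t).\tag{6}$$
Since $p(a)\in N_{C_a}(x^*(a))$, we have $g(a)\le0$.

Suppose that $g(b)>0$, and let $s=\sup\{t:g(t)\le0\}$. By (6) we have $g(t)\le M\int_s^t|g|$ for all $t\ge s$, so $s<b$. As $g>0$ on $(s,b]$, this contradicts Gronwall's lemma. Thus $g(b)\le0$, and condition 2 gives
$$l(y(b))-l(x^*(b))\ge-g(b)\ge0 .$$

Suppose now that $f$ is differentiable in $x$, and let $\xi=f_x^\top q$. The function $\langle q,f(t,\cdot,u^*)\rangle$ touches $H(t,\cdot,q)$ from below at $x^*$. So [D] implies Pontryagin's equation. Also, under (T), $\xi$ agrees with every element of $\tilde\partial_xH$ on the vectors orthogonal to $q$. Hence (T) and (5) hold for this $\xi$, and the argument above applies. This proves the last assertion of the theorem.

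*$(*)\Rightarrow$ (c).* Let $x$ and $y$ be relaxed trajectories from $\Omega_a$. Put $\delta=y-x$ and $x_\lambda=x+\lambda\delta$ for $0\le\lambda\le1$. If $x_\lambda(t)\in\Omega(t)$, apply (5) to both trajectories, with base point $x_\lambda(t)$ and the same $\xi$. This gives
$$(1-\lambda)H(t,x,p)+\lambda H(t,y,p)\le H(t,x_\lambda,p)+2M\lambda(1-\lambda)|\langle p,\delta\rangle|$$
for all $p$. Both sides are support functions. Therefore
$$\Sigma(t,\lambda)=\{\nu\in\mathbb R:|\nu|\le2M\lambda(1-\lambda),\ \ \dot x+\lambda\dot\delta+\nu\delta\in F(t,x_\lambda)\}$$
is a nonempty compact interval. Put $\Sigma=\{0\}$ for $\lambda\notin[0,1]$.

On any time interval where $[x(t),y(t)]\subset\Omega(t)$ a.e., F3 applies to $\dot\lambda\in\Sigma(t,\lambda)$. Solutions which meet $[0,1]$ stay there, and for each of them $x+\lambda(\cdot)\delta$ is a relaxed trajectory.

In fact $[x(t),y(t)]\subset\Omega(t)$ for all $t$. Otherwise, since the tube is open, there is a first time $T>a$ at which this fails. Solving backward from $T$ joins each point of $[x(T),y(T)]$ to $\Omega_a$ by a relaxed trajectory, which is a contradiction.

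Now let $x$ and $y$ be admissible, with $l(y(b))<l(x(b))$. A solution with $\lambda(a)=\varepsilon\in(0,1)$ satisfies $0<\lambda(t)\le\varepsilon e^{2M(b-a)}$. By convexity, $x+\lambda(\cdot)\delta$ is admissible and costs less than $x$. Hence $x$ is not a strong local minimum.

*(c) $\Rightarrow$ (d).* Suppose that (d) fails for a convex set $S\subset\Omega(s)$. Then there are relaxed trajectories $x,y$ from $S$, and a point $m$ strictly between $x(t)$ and $y(t)$ which cannot be reached from $S$.

Extend $x$ and $y$ back to $\Omega_a$. Extend $x$ up to time $b$ in any way. By F3, extend $y$ so that $\dot y$ maximizes $\langle y-x,\cdot\rangle$ over $F(\tau,y)$ for a.e. $\tau\ge t$. Consider the relaxed terminal problem with
$$C_a=[x(a),y(a)],\quad C_b=\mathbb R^n,\quad h(\tau,z)=\operatorname{dist}(z,[x(\tau),y(\tau)]),\quad l(z)=|z-y(b)|^2 .$$
Its value is zero.

Each admissible $z$ has $z(s)\in S$, so $z(t)\ne m$. Those with $z(t)\in[x(t),m]$ therefore form a nonempty compact set which is open in the admissible set. A minimizer $z$ over this set is a strong local minimum.

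Since $y-z$ is a nonnegative multiple of $y-x$, on $[t,b]$ we have
$$\tfrac12\tfrac{d}{d\tau}|y-z|^2\ge H(\tau,y,y-z)-H(\tau,z,y-z)\ge-k_R|y-z|^2$$
for $R$ large. As $z(t)\ne y(t)$, the cost of $z$ is positive. So (c) fails.

*(d) $\Rightarrow$ (e).* Taking $s=a$ shows that each $\Omega(t)$ is convex. By the uniform local Lipschitz bound, almost every $s$ is a Lebesgue point of $H(\cdot,x,p)$ for all $(x,p)$ at once. Fix such an $s$, points $x_0,x_1\in\Omega(s)$ with midpoint $\bar x$, and $p\perp x_1-x_0$.

Controls maximizing $\langle p,f(\tau,x_i,\cdot)\rangle$ give trajectories $y_i$ from $x_i$ with
$$\langle p,y_i(s+r)-x_i\rangle=rH(s,x_i,p)+o(r).$$
By (d), the midpoint of $y_0(s+r)$ and $y_1(s+r)$ is reached by a relaxed trajectory $z$ from $[x_0,x_1]$. This trajectory stays within $O(r)$ of $\bar x$, so
$$\langle p,z(s+r)-z(s)\rangle\le rH(s,\bar x,p)+o(r).$$
Since $\langle p,\cdot\rangle$ is constant on $[x_0,x_1]$, we obtain $H(s,x_0,p)+H(s,x_1,p)\le2H(s,\bar x,p)$. By continuity this is tangential concavity. ∎

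### D. Proof of Theorem 3.3

*Part (i).* On the hyperplane $\langle p,x\rangle=\sigma$, the number $H(x,p)$ is the support function of $K(x)$ in the fixed direction $(p,-\sigma)$. It is concave in $x$ because $K$ has a convex graph. This also proves the "if" statements in (ii) and (iii).

For the converses, assume that $F$ is tangentially concave. The width $H(x,p)+H(x,-p)$ is then nonnegative and concave on each hyperplane section orthogonal to $p$.

*Part (ii).* A nonnegative concave function on a whole hyperplane is constant. Thus the width is constant, and $H(\cdot,p)$ is affine, on each hyperplane orthogonal to $p$.

*Step 1: the slopes do not depend on the hyperplane.* For orthonormal $e,p$, the slope $\beta(x)=H(x+e,p)-H(x,p)$ depends only on $\langle p,x\rangle$. It is bounded, by linear growth. Put
$$x_\pm=x\pm\sigma p,\qquad p_\pm=p\pm(\sigma/r)e,\qquad z=x+re .$$
Then $p_\pm\perp z-x_\pm$, so
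$$H(z,p_\pm)=H(x_\pm,p_\pm)+r\big[H(x_\pm+e\mp(\sigma/r)p,\,p_\pm)-H(x_\pm,p_\pm)\big].$$
Divide the inequality $2H(z,p)\le H(z,p_+)+H(z,p_-)$ by $r$ and let $r\to\infty$. We find $2\beta(x)\le\beta(x_+)+\beta(x_-)$. So $\beta$ is convex and bounded, and hence equal to a constant $\beta(e,p)$.

*Step 2: if all slopes vanish, then $F(x)=\Pi_xK_0$.* In this case, for $p\neq0$, define $\varphi(p,p_0)=H(x,p)$, where $x$ is any solution of $\langle p,x\rangle+p_0=0$. The function $\varphi$ is continuous and positively homogeneous. Linear growth gives $|\varphi(P)|\le c'|P|$ for $P=(p,p_0)$.

If $p$ and $p'$ are independent, the hyperplanes of $P$ and $P'$ have a common point. Hence $\varphi(P+P')\le\varphi(P)+\varphi(P')$. Such pairs are dense, since $n\ge2$. It follows that $\varphi$ is Lipschitz and extends to a sublinear function on $\mathbb R^{n+1}$. This is the support function of the required $K_0$.

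*Step 3: the slopes come from a matrix.* Step 2 applies to $F(x)-F(x)$, whose support function is the width. By symmetry there is therefore $\kappa\ge0$ such that
$$r^{-1}\big(F(rx)-F(rx)\big)\to[-2\kappa x,2\kappa x]\qquad(r\to\infty).$$
Let $m(x)$ be the center of the smallest coordinate box containing $F(x)$. Every limit point of $r^{-1}(F(rx)-m(rx))$ has this segment as its difference set, and has box center $0$. So it equals $[-\kappa x,\kappa x]$. Hence
$$r^{-1}H(rx,p)-\langle p,r^{-1}m(rx)\rangle\to\kappa|\langle p,x\rangle|$$
pointwise, with locally uniform bounds.

Along a sequence, $r^{-1}m(r\,\cdot)$ converges weak-star in $L^\infty_{\rm loc}$ to a map $g$ with $|g(x)|\le c''|x|$. Differentiate the last display in distributions, in a direction $e\perp p$. This gives $\langle p,\partial_eg\rangle=\beta(e,p)$ for orthonormal $e,p$.

Lemma 2.2 with $d=n$, together with the bound on $g$, shows that $g(x)=Ax$. Thus $\beta(e,p)=\langle p,Ae\rangle$. Step 2, applied to $F(x)-Ax$, completes (ii).

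*Part (iii).* On the open convex cone $\hat O=\{\rho\hat x:\rho>0,\ x\in O\}$ put
$$\Phi(\rho\hat x)=\rho\,\Pi_x^{-1}F(x).$$
For a linear functional $P$ with $Pz=0$, let $\hat H(z,P)=\max_{V\in\Phi(z)}PV$. If $z=\rho\hat x$ and $P=(p,p_0)$, this equals $\rho H(x,p)$. So $\hat H(\cdot,P)$ is concave on $\hat O\cap\ker P$. This property does not depend on the linear coordinates of $\mathbb R^{n+1}$.

*Step 1: a fixed subspace of control directions.* Let $\Delta(z)$ be the linear span of $\Phi(z)-\Phi(z)$. It contains $z$ and has dimension at most $n-1$.

Let $P$ annihilate $\Delta(z_1)$ and $z$. The function $\hat H(\cdot,P)+\hat H(\cdot,-P)$ is nonnegative and concave on the relatively open set $\hat O\cap\ker P$. It vanishes at $z_1$, hence everywhere. So $P$ annihilates $\Delta(z)$. We conclude that
$$\Delta(z)\subset\Delta(z_1)+\mathbb Rz\qquad(z,z_1\in\hat O).\tag{7}$$
Fix $z_1\in\hat O$ and $z_2\in\hat O\setminus\Delta(z_1)$, and set
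$$S=\Delta(z_1)+\mathbb Rz_2,\qquad\mathcal V=\Delta(z_1)\cap\Delta(z_2).$$
Then $\dim S\le n$, $\Delta(z_2)\subset S$ and $\dim\mathcal V\le n-2$. For $z\notin S$, two applications of (7) give
$$\Delta(z)\subset(\Delta(z_1)+\mathbb Rz)\cap(\Delta(z_2)+\mathbb Rz)=\mathcal V+\mathbb Rz .\tag{8}$$

*Step 2: the drift is linear.* Let $d=n-\dim\mathcal V\ge2$. Choose linear coordinates $(z_0,y)$, with $y=(y',y'')$ and $y'\in\mathbb R^d$, such that $\mathcal V=\{z_0=0,\ y'=0\}$ and $(1,0)\in\hat O\setminus S$.

For $y$ in a small ball $B$ about $0$, (8) shows that $g(y)=V'-V_0y'$ does not depend on the choice of $V=(V_0,V',V'')\in\Phi(1,y)$. The map $g$ is continuous. For the functional $PV=\langle p,V'\rangle-\sigma V_0$ we have
$$\hat H((1,y),\pm P)=\pm\langle p,g(y)\rangle\quad\text{when }\langle p,y'\rangle=\sigma .$$
Hence $\langle p,g\rangle$ is affine on these sections of $B$. By Lemma 2.2, $g(y)=g_0+Gy-\langle\alpha,y\rangle y'$. Put
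$$\mathbf A(z_0,y)=(\langle\alpha,y\rangle,\ z_0g_0+Gy,\ 0).$$
Replace $\Phi(z)$ by $\Phi(z)-\mathbf Az$, and $F(x)$ by $F(x)-\Pi_x\mathbf A\hat x$. Concavity is preserved, and now $\Phi(z)\subset\mathcal V+\mathbb Rz$ on the open cone $\hat B$ over $\{1\}\times B$.

This inclusion extends to all $z\in\hat O\setminus\mathcal V$. Indeed, let $P\ne0$ annihilate $\mathcal V$, with $\ker P$ meeting $\hat B$. The concave functions $\hat H(\cdot,\pm P)$ vanish on a relatively open set, so they are nonpositive. Their sum is nonnegative, so both vanish on $\hat O\cap\ker P$.

The annihilator of $\mathcal V+\mathbb Rz$ has dimension $d\ge2$. Its nonzero elements whose kernels meet $\hat B$ therefore form a nonempty open subset, and they span it. All of them annihilate $\Phi(z)$, which proves the inclusion.

*Step 3: convexity of the graph.* On the dense open set $O'=\{x\in O:\hat x\notin\mathcal V\}$, the map $\Pi_x$ is injective on $\mathcal V$. Thus $K_0(x)=\Phi(\hat x)\cap\mathcal V$ is compact, convex and continuous in $x$, and $F(x)=\Pi_xK_0(x)$. For a linear functional $\pi$ on $\mathcal V$, put $\varphi_\pi(x)=\max_{K_0(x)}\pi$.

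If $x\in O'$ and $\hat y\notin\mathcal V+\mathbb R\hat x$, then $\pi$ extends to a functional $P$ annihilating $\hat x$ and $\hat y$. On $[x,y]$ the function $\varphi_\pi$ then coincides with $\hat H(\cdot,P)$, so it is concave. Such pairs are dense. By continuity, the concavity inequality holds for any three collinear points of $O'$.

Jensen's inequality follows for finite convex combinations whose terms and barycenter lie in $O'$. To see this, translate all the points by one small vector so that every partial barycenter lies in $O'$, argue by induction, and pass to the limit.

Therefore $\varphi_\pi$ agrees on $O'$ with its concave envelope on $O=\operatorname{co}O'$. This envelope is finite and continuous, and by continuity it is sublinear in $\pi$. It defines an extension of $K_0$ to $O$, with compact values and convex graph. The identity $F(x)=\Pi_xK_0(x)$ extends by continuity. Restoring $\mathbf A$ gives (iii). ∎

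### E. Proofs of Theorem 3.4 and Corollary 3.5

*(a) $\Rightarrow$ (c).* Suppose that the points $(t,x,p)$ at which (2) holds for some $y$ form a null set. By F1, for a.e. $t$ every element of $\tilde\partial_xH$ is a supergradient of $H(t,\cdot,p)$. This gives (c).

Otherwise one of the countably many sets defined by (3) has positive measure. Lemma 4.2 gives a characteristic $(x,p)$ on an interval $[s,t]$ and a trajectory $y$ with $g(t)>g(s)$, where $g$ is defined by (1). The characteristic is a [D]-extremal for
$$l(x_0,x_1)=\langle p(s),x_0\rangle-\langle p(t),x_1\rangle .$$
The cost of $y$ minus the cost of $x$ is $g(s)-g(t)<0$. This contradicts (a).

*(c) $\Rightarrow$ (b) $\Rightarrow$ (a).* By (c) and F1, along an [H]-extremal $-\dot p$ is a supergradient of $H(t,\cdot,q)$. For an admissible $y$, define $g$ by (1) with $q$ in place of $p$. The computation leading to (6) shows that $g$ is nonincreasing. By condition 2, the excess cost of $y$ is at least the initial value of $g$ minus its final value. It is therefore nonnegative. Finally, (b) implies (a) because [D] implies [H].

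*(c) $\Leftrightarrow$ (d).* Fix $t$ and assume (c). The support function of $F(t,x)$ is $H_0(x,p)=\lim_{\varepsilon\downarrow0}\varepsilon H(t,x,p/\varepsilon)$, which is concave in $x$. Since $H_0(x,p)+H_0(x,-p)\ge0$, it is affine in $x$:
$$H_0(x,p)=H_0(0,p)+\langle\alpha(p),x\rangle .$$
The function $\langle\alpha(\cdot),x\rangle=\lim_{r\to\infty}r^{-1}H_0(rx,\cdot)$ is sublinear for both $x$ and $-x$, so it is linear. Thus $F(t,x)=A(t)x+V(t)$.

The left side in (d) is a closed convex set. Its support function is $H$ in the directions $(p,-1)$ and $H_0$ in the directions $(p,0)$. Both are concave in $x$, so this set has a convex graph as a function of $x$. Its lower boundary defines $\Lambda_t$.

Conversely, (d) gives $H=\langle p,A(t)x\rangle+\max_{v\in V(t)}(\langle p,v\rangle-\Lambda_t(x,v))$, which is concave in $x$. ∎

*Corollary 3.5.* If $F$ has the stated form, the Hamiltonian of each of these problems is affine in $x$, and Theorem 3.4 gives sufficiency.

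Otherwise (c) fails for $L\equiv0$. The proof above gives a characteristic $(x,p)$ and a trajectory $y$ on some $[s,t]$ such that $g=\langle p,y-x\rangle$ satisfies $g(t)>g(s)$. Choose a Lipschitz function $\sigma\ge0$, vanishing outside $(s,t)$, with $\int\sigma\dot g>0$.

Extend $x$ and $y$ to $[a,b]$. Put $q=\sigma p$ and $\zeta=\dot\sigma p$, both zero outside $[s,t]$. The support function of $F$ is positively homogeneous in $p$, so $x$ is a [D]-extremal for the running cost $\langle\zeta,x\rangle$, with costate $q$. But
$$\int_a^b\langle\zeta,y-x\rangle\,d\tau=\int_s^t\dot\sigma g\,d\tau=-\int_s^t\sigma\dot g\,d\tau<0 .\qquad∎$$

## V. CONCLUSIONS

For convex terminal costs and state constraints, tangential concavity is the exact condition for sufficiency of the normal maximum principle. Where it fails, a linear cost and one affine state constraint already produce a nonoptimal extremal that satisfies the partial, joint and Hamiltonian inclusions together. On the whole space, controlled dilations are the only addition to linear dynamics, and they disappear when running costs are admitted.

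Two limits should be noted. For nonsmooth $f$ we prove sufficiency under [H], and make no such claim for [J], which depends on how the velocity sets are parametrized. On proper subsets of $\mathbb R^n$, the criterion remains exact when the velocity sets have dimension $n-1$ or $n$, but we have no explicit list of its solutions. Example 2 shows that such a list must go beyond projectively convex systems.

## REFERENCES

[1] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, 1962.

[2] O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* 4 (1966).

[3] K. J. Arrow and M. Kurz, *Public Investment, the Rate of Return, and Optimal Fiscal Policy*, Johns Hopkins Press, 1970.

[4] A. Seierstad and K. Sydsæter, Sufficient conditions in optimal control theory, *Internat. Econom. Rev.* 18 (1977).

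[5] R. T. Rockafellar, Generalized Hamiltonian equations for convex problems of Lagrange, *Pacific J. Math.* 33 (1970).

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[7] M. d. R. de Pinho and R. B. Vinter, An Euler–Lagrange inclusion for optimal control problems, *IEEE Trans. Automat. Control* 40 (1995).

[8] M. d. R. de Pinho, M. M. A. Ferreira and F. A. C. C. Fontes, An Euler–Lagrange inclusion for optimal control problems with state constraints, *J. Dynam. Control Systems* 8 (2002).

[9] F. Clarke and M. d. R. de Pinho, The nonsmooth maximum principle, *Control Cybernet.* 38 (2009).

[10] M. H. A. Biswas and M. d. R. de Pinho, A variant of nonsmooth maximum principle for state constrained problems, *Proc. 51st IEEE CDC*, 2012; arXiv:1303.3933.

[11] Z. Artstein, Pontryagin maximum principle revisited with feedbacks, *Eur. J. Control* 17 (2011).

[12] V. A. de Oliveira and G. N. Silva, New optimality conditions for nonsmooth control problems, *J. Global Optim.* 57 (2013).

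[13] G. Reißig, Convexity of reachable sets of nonlinear ordinary differential equations, *Autom. Remote Control* 68 (2007).

[14] P.-L. Lions and M. Musiela, Convexity of solutions of parabolic equations, *C. R. Math. Acad. Sci. Paris* 342 (2006).

[15] G. Loeper, On the regularity of solutions of optimal transportation problems, *Acta Math.* 202 (2009).

[16] L. Ambrosio, Transport equation and Cauchy problem for BV vector fields, *Invent. Math.* 158 (2004).

[17] A. Charnes and W. W. Cooper, Programming with linear fractional functionals, *Naval Res. Logist. Quart.* 9 (1962).

[18] R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.

[19] K. Deimling, *Multivalued Differential Equations*, de Gruyter, 1992.
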